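# A Converse Theorem and Sharp Generic Depth Bounds for Recursive CBFs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive Control Barrier Functions (CBFs) keep a safety filter feasible under any compact state uncertainty. They impose γ constraints, and require the γ-th Lie derivative of the barrier along the input vector field to be uniformly sign-definite. This requirement depends on the function chosen to describe the safe set. We ask what the best choice achieves. For single-input systems with a smooth, complete input vector field and a smoothly bounded safe set in ℝⁿ, we give necessary and sufficient conditions for each depth γ to be achievable. If some depth is achievable and the boundary is in general position, then a depth of at most 2n+2 is achievable, and this bound is sharp. Every achievable depth can certify every compact set that a deeper recursion can. For a constant input vector field and bounded obstacles in general position, the sharp bound becomes n+2 when the sign is required only on the certified set, for every choice of margins.

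## I. INTRODUCTION

A safety filter built from a CBF [1] constrains the input through a state that is usually known only approximately. One remedy is to tighten the CBF inequality by a robustness term [2]. Another is to impose it at every state consistent with the estimate, using Lipschitz bounds [3] or duality [4]. The latter constraints can become infeasible when the input coefficient $L_gh$ changes sign, a situation that [5] excludes by assumption.

Nanayakkara, Ames and Tabuada [6] recently addressed this difficulty with *recursive CBFs*. They protect the sign of $L_gh$ by a second barrier, the sign of $L_g^2h$ by a third, and continue until some $L_g^\gamma h$ is sign-definite. For a constant input vector field, they obtain $\gamma=2$ for strongly convex barriers and $\gamma=\deg h$ for polynomials, provided the resulting constant is nonzero. The product barrier for $N$ round obstacles thus leads to $2N$ constraints, and it can discard much of the safe set.

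However, $h$ and $\rho h$ describe the same safe set for every positive function $\rho$, while their recursions can be entirely different. This raises a question: *how deep must the recursion be for a given safe set, and does a deeper recursion certify more?*

In this paper, we answer this question for a smooth, complete input vector field $g$ and a safe set with smooth boundary. Theorem 1 characterizes the achievable depths by the way orbits of $g$ meet the boundary. Theorem 2 identifies the certifiable compact sets, which are the same at every achievable depth. Theorem 3 gives the sharp bound $2n+2$ for safe sets in general position that admit some depth. For constant $g$ and bounded obstacles, Theorem 4 treats polynomial barriers with a positive definite leading form, and Theorem 5 treats a weaker sign condition proposed in [6].

Our tools come from the study of traversing flows. Contact multiplicities, local polynomial models and their generic bound on compact manifolds are due to Katz [7]. In [8], [9], such models are assembled to describe a compact hypersurface in $\mathbb R\times Y$ by a family of monic polynomials. The degree there must account for all intersections with an entire line, so the dimension does not bound it. We treat each passage through the safe set separately, allow general flows and unbounded sets, and control the signs of all lower derivatives. Our non-trapping condition resembles the one used by Duistermaat and Hörmander [10] to solve first-order equations globally. The freedom to rescale a CBF is also discussed in [11], for a different purpose.

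## II. PRELIMINARIES

### A. Notation

We study the system
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R,\quad n\ge2 .$$
Throughout, $f$ is locally Lipschitz, and $g$ is smooth ($C^\infty$) with a complete flow $\phi_s$. An *orbit* always means an orbit of $g$. When $g$ is a constant $b\ne0$, we use linear coordinates $x=(y,s)\in\mathbb R^{n-1}\times\mathbb R$ in which $L_g=\partial_s$.

The safe set is $\mathcal S=\{h_0\ge0\}$, where $h_0$ is smooth and $\nabla h_0\neq0$ on $\{h_0=0\}$. A *barrier* for $\mathcal S$ is any function with these properties. Equivalently, it is a product $h=\rho h_0$ with $\rho$ smooth and positive. The *obstacle* is $\mathbb R^n\setminus\mathcal S$. Proofs are collected in the Appendix.

### B. Recursive CBF Background

Fix a barrier $h$, a *depth* $\gamma\ge1$ and *margins* $\varepsilon_1,\dots,\varepsilon_{\gamma-1}>0$. The positive recursive CBF of [6] and its associated set are
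$$h_1=h,\qquad h_{k+1}=L_g^kh-\varepsilon_k,\qquad \mathcal C_\gamma=\{h_1\ge0,\dots,h_\gamma\ge0\}.$$
Replacing $g$ by $-g$ gives the negative recursive CBF and its set $\tilde{\mathcal C}_\gamma$.

When the state is known to lie in a compact set $B$, the filter imposes
$$L_fh_k+L_gh_k\,u+\alpha(h_k)\ge0\quad\text{on }B\cap\mathcal C_\gamma,\qquad k=1,\dots,\gamma, \tag{1}$$
with $\alpha$ of class $\mathcal K$. If $L_g^\gamma h>0$ on $\mathcal C_\gamma$, then every $L_gh_k$ is positive there, and (1) holds whenever
$$u\ge\max_{B\cap\mathcal C_\gamma}\kappa,\qquad \kappa=\max_k\frac{|L_fh_k|}{L_gh_k}. \tag{2}$$
The filter is then feasible for every $B$, so $\mathcal C_\gamma$ is *robustly safe* in the sense of [6]. We say that its subsets are *certified*.

**Definition 1.** A barrier $h$ has *type* $(\gamma,\sigma)$, where $\sigma\in\{-1,1\}$, if $\inf_{\mathcal S}\sigma L_g^\gamma h>0$.

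For connected $\mathcal S$, this is Assumption 1 of [6]. It certifies $\mathcal C_\gamma$ when $\sigma=1$, and $\tilde{\mathcal C}_\gamma$ when $\sigma=(-1)^\gamma$.

**Example 1.** Let $n=2$ and $g=b$, and let the obstacle consist of $N$ discs with disjoint closures. The barrier
$$h_0=\prod_{i=1}^N\big((y-y_i)^2+(s-s_i)^2-r_i^2\big)$$
has type $(2N,1)$. Since $L_g^{2N-1}h_0=(2N)!\,(s-\bar s)$, where $\bar s$ is the mean of the $s_i$, the set $\mathcal C_{2N}$ contains no state below height $\bar s$. Adding one remote disc can therefore exclude a state whose surroundings have not changed.

### C. Contacts with the Boundary

**Definition 2.** For $x\in\mathcal S$, let $I(x)$ be the component containing $0$ of $\{s:\phi_s(x)\in\mathcal S\}$. The orbit restricted to this closed interval is an *arc*, called *bounded* if $I(x)$ is bounded. A *contact* is a zero of $s\mapsto h_0(\phi_s(x))$, and its *order* is its multiplicity. We write $m(x)$ for the sum, possibly infinite, of the orders of the contacts in $I(x)$.

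These notions do not depend on the barrier. Each finite end of $I(x)$ is a contact, and a contact in the interior of $I(x)$ has order at least two.

**Definition 3.** The set $\mathcal R^+$ consists of the states whose forward orbit $\{\phi_s(x):s\ge0\}$ stays in $\mathcal S$ and has no contact of order greater than one. The set $\mathcal R^-$ is defined likewise for $s\le0$.

**Lemma 1.** *If $L_g^\gamma h>0$ on $\mathcal C_\gamma$, then $\mathcal C_\gamma$ is forward invariant under $\phi$ and contained in $\mathcal R^+$. Every subset of $\mathcal S$ that is forward invariant under $\phi$ lies in $\mathcal R^+$ up to a null set.*

Thus $\mathcal R^+$ and $\mathcal R^-$ limit what the two recursions can certify, whatever the barrier and the depth.

## III. THE DEPTH OF RECURSIVE CONTROL BARRIER FUNCTIONS

### A. General Results

We first determine which types a safe set admits.

**Theorem 1.** *The set $\mathcal S$ has a barrier of type $(\gamma,\sigma)$ if and only if the following conditions hold.*

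- **(C1)** *For each compact set $X$ there is $T$ such that every orbit segment contained in $\mathcal S$, with both ends in $X$, has duration at most $T$.*
- **(C2)** *If $I(x)$ is unbounded above, then $\sigma=1$, and there are a neighbourhood $U$ of $x$ and a time $s_+$ with $\phi_s(U)\subseteq\operatorname{int}\mathcal S$ for all $s\ge s_+$. If $I(x)$ is unbounded below, then $\sigma=(-1)^\gamma$, and the same inclusion holds for some $U$ and $s_-$ and all $s\le s_-$.*
- **(C3)** *Every arc has $m\le\gamma$. If $\sigma=1$, every bounded arc has $m<\gamma$.*

*In that case the barrier can be chosen with $L_g^\gamma h\equiv\sigma$ on $\mathcal S$.*

Conditions (C1) and (C2) see only the parity of $\gamma$. Its size is governed by the contacts on a single arc. We next show that every achievable depth attains the limit set by Lemma 1.

**Theorem 2.** *Suppose that $\mathcal S$ has a barrier of type $(\gamma,\sigma)$. Let $K^+\subseteq\mathcal R^+$ and $K^-\subseteq\mathcal R^-$ be compact, possibly empty, with*
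$$\phi_s(K^+)\cap K^-=\emptyset\quad\text{for all }s\ge0. \tag{3}$$
*Then there is a barrier of the same type for which $K^+\subseteq\mathcal C_\gamma$ and $K^-\subseteq\tilde{\mathcal C}_\gamma$ whenever the margins are small enough.*

**Remark 1.** By (C2), $\sigma$ has the sign needed to certify each nonempty $K^\pm$. The conditions on $K^\pm$ are also necessary. This follows from Lemma 1 and the fact that $L_gh$ has opposite signs on the two certified sets. If $\mathcal S$ is compact, then (C1) forces $\mathcal R^\pm=\emptyset$, so a barrier of any type certifies nothing.

**Corollary 1.** *Let $g=b$, and let the obstacle be nonempty and bounded. Write $\nu(x)\in\{0,1,2\}$ for the number of finite values among $\inf I(x)$ and $\sup I(x)$. The achievable types are exactly $(\gamma,1)$ with $\gamma$ even and*
$$\gamma\ \ge\ \gamma^*:=\sup_{x\in\mathcal S}\big(m(x)+\nu(x)\big).$$

### B. Generic Safe Sets

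We say that $\mathcal S$ is in *general position* if, on every non-stationary orbit, the orders $m_i$ at the distinct contact points satisfy
$$\sum_i(m_i-1)\le n-1. \tag{4}$$
This is the inequality obtained in [7] for generic traversing fields. Here we obtain it by perturbing the barrier.

**Theorem 3.**

1. *For any smooth $h_0$ and almost every polynomial $P$ of degree at most $2n-1$, zero is a regular value of $h_0+P$, and $\{h_0+P\ge0\}$ is in general position.*
2. *If $\mathcal S$ is in general position and has a barrier of type $(\gamma,\sigma)$, then it has one of type $(\gamma',\sigma)$ with $\gamma'\le2n+2$ and $\gamma'\equiv\gamma\pmod 2$.*
3. *Let $g=b$. There are $n+1$ centres and $\eta>0$ with the following property. If the obstacle contains the open balls of radius $1-\eta$ about these centres and lies in those of radius $1+\eta$, then $\gamma^*\ge2n+2$. In particular, the bound in part 2 is sharp.*

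For $g=b$, almost every polynomial of any given degree has a leading form that is nonzero at $b$, and hence has a type. Parts 1 and 2 then show that almost every such polynomial can be rescaled to depth at most $2n+2$. The same bound holds for every bounded obstacle in general position, however many components it has.

### C. Polynomials

For fixed $\gamma$ and $\sigma$, the requirements on $\rho$ are linear inequalities, so finding $\rho$ is a convex feasibility problem. The next result gives a class for which polynomial $\rho$ suffice. It also addresses forward completeness, which is assumed in [6].

**Theorem 4.** *Let $g=b$, and let $h_0$ be a polynomial with a positive definite leading form and a nonempty obstacle. Let $\gamma\ge\gamma^*$ be even, and let $K^\pm$ be as in Theorem 2.*

1. *The conclusion of Theorem 2 holds for a barrier $h=\rho h_0$ of type $(\gamma,1)$, where $\rho$ is a polynomial positive on $\mathbb R^n$.*
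2. *Suppose also that $|f(x)|\le c(1+|x|)$ and that the sets $B$ have uniformly bounded diameter. For the barrier constructed in part 1, no solution evolving in $\mathcal C_\gamma$ under the minimum-norm input satisfying (1) escapes in finite time.*

We do not bound the degree of $\rho$.

### D. Weaker Sign Conditions

Remark 2 of [6] observes that the sign of $L_g^\gamma h$ matters only on $\mathcal C_\gamma$. We say that the recursion *closes at depth* $\gamma$ if $L_g^\gamma h>0$ on $\mathcal C_\gamma$ for every choice of margins. The depth can then be bounded using the largest order of a single contact.

**Theorem 5.** *Let $g=b$, let the obstacle be nonempty and bounded, and let $K\subseteq\mathcal R^+\cap\operatorname{int}\mathcal S$ be compact.*

1. *If every contact has order at most $j$, then the recursion of some barrier closes at depth $j+2$, with $K\subseteq\mathcal C_{j+2}$ for small margins. In general position one may take $j=n$.*
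2. *For every $n$, there are bounded obstacles in general position for which no recursion closes at a depth below $n+2$.*
3. *There are a barrier and one particular margin $\varepsilon_1$ such that $K\subseteq\mathcal C_2$ and $L_g^2h\ge1$ on $\mathcal C_2$.*

Part 3 marks the scope of our lower bounds. They concern certificates that are valid for every choice of margins, as those of Definition 1 are. They disappear if the barrier and the margin are designed together.

## IV. EXAMPLES

**Example 1 Continued.** Suppose that no vertical line is tangent to two discs. For every $N$, Corollary 1 gives:

- $\gamma^*=2$ if no vertical line meets two discs;
- $\gamma^*=6$ if a vertical tangent to some disc meets other discs both above and below it;
- $\gamma^*=4$ otherwise.

By Theorem 4, a polynomial barrier with at most six constraints certifies any prescribed compact subset of $\mathcal R^+$, including states below $\bar s$.

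**Example 2.** Let $g=b$ and $h_0=1-ys$. The line $y=0$ lies in $\mathcal S$, but every orbit with $y>0$ eventually leaves it. Hence (C2) fails, and no barrier for this set has any type. The polynomial case of [6] therefore needs a nondegeneracy condition, even if rescaling is allowed.

**Example 3.** Let $g=b$, let the obstacle be the unit disc, and let $x_\delta=(1+\delta,-1)\in\mathcal R^+$ with $0<\delta\le1$. Suppose that $h$ is a polynomial barrier, that $L_g^\gamma h$ is a positive constant as in [6, Theorem 6], and that $x_\delta\in\mathcal C_\gamma$.

Then $t\mapsto h(x_\delta+tb)$ has degree $\gamma$ and positive coefficients. Since $y^2+s^2-1$ divides $h$, it has the root $1+i\sqrt{2\delta+\delta^2}$, whose argument $\vartheta$ lies in $(0,\sqrt{3\delta}]$. If $\gamma\vartheta\le\pi$, the imaginary part of the polynomial at this root would be positive. This classical argument gives
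$$\gamma>\pi/\sqrt{3\delta}.$$
In contrast, Theorem 4 certifies $x_\delta$ with a polynomial barrier at depth two, for each $\delta$.

## V. CONCLUSION

For smooth safe sets and complete input vector fields, we characterized when the standing assumption of recursive CBFs can be met, at which depths, and which compact sets can then be certified. When it can be met and the boundary is in general position, $2n+2$ constraints suffice and can be necessary. These certificates do not use the drift, so sets whose safety relies on a favourable drift lie outside the characterization.

## APPENDIX

### A. Supporting Lemmas

We use the Malgrange preparation theorem [12] in the following form. Suppose that $F(y,s)$ is smooth and that $F(y_0,\cdot)$ has a zero of finite order $k$ at $s_0$. Then, near $(y_0,s_0)$, $F$ is a smooth nonvanishing function times a monic polynomial in $s$ of degree $k$. The coefficients of this polynomial are smooth in $y$, and it equals $(s-s_0)^k$ at $y_0$.

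**Lemma 2.** *Assume (C1)–(C3), and let $K^\pm$ be as in Theorem 2. For each $x\in\mathcal S$ there are an open set $U\ni x$, a smooth function $\rho>0$ on $U$, and a smooth function $\chi:\mathbb R^n\to[0,1]$ such that:*

- *(a) $H=\rho h_0$ satisfies $L_g^\gamma H=\sigma$ on $U$;*
- *(b) $(\pm1)^kL_g^kH>0$ on $K^\pm\cap U$ for $1\le k\le\gamma$;*
- *(c) $\operatorname{supp}\chi\subseteq U$, $\chi=1$ near $x$, and $L_g\chi=0$ on a neighbourhood of $\mathcal S$.*

*Proof.* **Step 1: a tube around the arc.** Write $I=I(x)$ and $m=m(x)$. By (C3), the contacts $s_i\in I$ are finite in number and have finite orders $m_i$. By maximality of $I$, the function $h_0(\phi_s(x))$ is negative just beyond each finite end. Extend these ends slightly to obtain a closed interval $J$ with $h_0(\phi_s(x))<0$ on $J\setminus I$.

By (C1), $\mathcal S$ contains no equilibrium and no closed orbit. We may therefore assume that $s\mapsto\phi_s(x)$ is injective on $J$.

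Let $D$ be a small open $(n-1)$-disc centred at $x$ and transverse to $g$. We will shrink it finitely many times. The map $\Phi(y,s)=\phi_s(y)$ is a local diffeomorphism. We claim that it is proper and injective on $\bar D\times J$ when $D$ is small. For bounded $J$ this follows from compactness.

Suppose that $J$ is unbounded above, and take $\bar D$ inside the neighbourhood in (C2). If $s\ge s_+$ and $\Phi(y,s)$ lies in a compact set $X$, then (C1), applied to $X\cup\phi_{s_+}(\bar D)$, bounds $s$. An infinite lower end is treated in the same way, which proves properness.

Next, let $\Phi(y,s)=\Phi(y',s')$ with $t=s-s'\ge0$, so that $y'=\phi_t(y)$. The segment from $\phi_{s_+}(y)$ to $\phi_{s_++t}(y)=\phi_{s_+}(y')$ lies in $\mathcal S$. Hence $t\le T$, with $T$ unaffected by shrinking $D$. The orbit of $x$ is not periodic, so $\Phi$ is injective on $\bar D\times[0,T]$ for small $D$. This forces $t=0$ and $y=y'$. The case where $J$ is unbounded only below is symmetric.

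Set $U=\Phi(D\times\operatorname{int}J)$. In these coordinates $L_g=\partial_s$.

**Step 2: a polynomial model.** Apply the preparation theorem to $h_0\circ\Phi$ at each $(x,s_i)$, and let $P(y,s)$ be the product of the resulting polynomials. It is monic of degree $m$, and $P(x,s)=\prod_i(s-s_i)^{m_i}$.

For small $D$, all roots of the $i$-th factor stay close to $s_i$. By compactness and (C2), $h_0\circ\Phi$ has no zeros in $D\times J$ away from the $s_i$. Thus $P/(h_0\circ\Phi)$ extends to a smooth nonvanishing function on $D\times J$, with a constant sign $\beta$.

Comparing signs at $y=x$ toward the two ends of $J$ shows that $\beta=1$ exactly when $I$ is unbounded above, and that $(-1)^m\beta=1$ exactly when $I$ is unbounded below. In particular, $m$ is odd if $I$ is a half-line and even otherwise.

The sets $Z^\pm=\{s\in J:\phi_s(x)\in K^\pm\}$ are compact subsets of $I$. By (3), some number $c$ lies strictly above $Z^-$ and strictly below $Z^+$. Choose $c_-<\inf J$ and $c_+>\sup J$ when these ends are finite, and define $q$ as follows.

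| $I$ | $q(s)$ |
|---|---|
| bounded, $\sigma=-1$ | $(s-c_-)^{\gamma-m}$ |
| bounded, $\sigma=1$ | $(s-c_-)^{\gamma-m-1}(c_+-s)$ |
| $[a,\infty)$ | $(s-c_-)^{\gamma-m}$ |
| $(-\infty,a]$ | $(c_+-s)^{\gamma-m}$ |
| $\mathbb R$ | $1+(s-c)^{\gamma-m}$ if $m<\gamma$, and $1$ if $m=\gamma$ |

The exponents are nonnegative by (C3). In the last row, $\gamma-m$ is even by (C2). In each case $q>0$ on $J$, and (C2) and the parity of $m$ show that its leading coefficient is $\beta\sigma$. Hence $H\circ\Phi=\beta Pq/\gamma!$ defines a positive multiple of $h_0$ satisfying (a).

**Step 3: the lower derivatives.** Let $s\in Z^+$. Then $I$ is unbounded above and $\beta=1$. By the definition of $\mathcal R^+$, there is no contact beyond $s$. If $s$ is itself a contact, it has order one, so it is the left end of $I$ and the only contact.

Therefore $P(x,s+t)$, as a polynomial in $t$, either has all coefficients positive or equals $t$. All coefficients of $q(s+t)$ are positive. The product has positive coefficients of $t,\dots,t^\gamma$, which is (b) at $\phi_s(x)$. For $s\in Z^-$, the same argument applies to $\beta P(x,s-t)$ and $q(s-t)$.

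By properness, the points of $\Phi^{-1}(K^\pm)$ over a smaller closed disc at which (b) fails form a compact set. This set misses $\{x\}\times J$, so shrinking $D$ gives (b).

**Step 4: the cutoff.** Choose a smooth $\chi_2:J\to[0,1]$ that equals one near $I$ and zero near the finite ends of $J$. Shrink $D$ so that $h_0\circ\Phi<0$ on $D\times\operatorname{supp}\chi_2'$. Choose a smooth, compactly supported $\chi_1:D\to[0,1]$ that equals one near $x$.

Define $\chi\circ\Phi=\chi_1\chi_2$, and $\chi=0$ outside $U$. By properness its support is closed in $\mathbb R^n$ and contained in $U$, so $\chi$ is smooth. The support of $L_g\chi$ is compact and misses $\mathcal S$. ∎

**Lemma 3.** *Let $\lambda>0$ and $F(s)=e^{\lambda s}v(s)$. At any point where $v,v',\dots,v^{(k+1)}\ge0$, we have $F^{(k+1)}\ge\lambda F^{(k)}\ge0$.*

*Proof.* Apply the Leibniz rule to $F^{(k)}$ and to $F^{(k+1)}-\lambda F^{(k)}=(e^{\lambda s}v')^{(k)}$. ∎

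### B. Proofs of Main Theorems

**Proof of Lemma 1:** On the closed set $\mathcal C_\gamma$, every $L_gh_k$ is positive, so a forward orbit cannot leave it. Along that orbit $L_gh>0$, which excludes contacts of order greater than one.

If the forward orbit of $x$ stays in $\mathcal S$ but $x\notin\mathcal R^+$, then $g$ is tangent to $\partial\mathcal S$ somewhere on that orbit. Hence $x$ is a critical value of the map $\partial\mathcal S\times\mathbb R\to\mathbb R^n$, $(z,s)\mapsto\phi_s(z)$. These values form a null set by Sard's theorem. ∎

**Proof of Theorems 1 and 2:** *Necessity.* Suppose that $\sigma L_g^\gamma h\ge\varepsilon>0$ on $\mathcal S$. Along orbit segments in $\mathcal S$, the function $\sigma L_g^{\gamma-1}h$ increases at rate at least $\varepsilon$. It is bounded on compact sets, which gives (C1).

Put $p(s)=h(\phi_s(x))$. If $I(x)$ is unbounded above, integration gives $\sigma p^{(k)}(s)\to\infty$ for $0\le k<\gamma$. Since $p\ge0$, we get $\sigma=1$. At some time $s_+$, the orbit therefore lies in the open set
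$$W=\{L_g^kh>0,\ 0\le k<\gamma\}\subseteq\operatorname{int}\mathcal S.$$
The functions defining $W$ increase along orbits in $W$, so $W$ is forward invariant, and we may take $U=\phi_{-s_+}(W)$. Replacing $g$ by $-g$ changes $\sigma$ to $(-1)^\gamma\sigma$ and gives the other half of (C2).

Since $p^{(\gamma)}\ne0$ on $I(x)$, Rolle's theorem with multiplicities gives $m\le\gamma$. Suppose that $I(x)$ is bounded, $\sigma=1$ and $m=\gamma$. Take $s$ just above $I(x)$, so that $p(s)<0$ and $p^{(\gamma)}>0$ on $[\min I(x),s]$. The Hermite interpolation remainder at the contacts gives, for some $\xi$ in this interval,
$$p(s)=\frac{p^{(\gamma)}(\xi)}{\gamma!}\prod_i(s-s_i)^{m_i}>0.$$
This contradiction proves (C3).

*Sufficiency.* By Lemma 2, there are countably many triples $(U_i,\rho_i,\chi_i)$ such that the sets $V_i=\operatorname{int}\{\chi_i=1\}$ cover $\mathcal S$. Put
$$\psi_i=\chi_i\prod_{j<i}(1-\chi_j).$$
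On $V_N$, we have $\psi_i=0$ for $i>N$ and $\sum_{i\le N}\psi_i=1$. Hence $\sum_i\psi_i\rho_i$ is smooth and positive on $\bigcup_iV_i$. Blend it with the constant one, without changing it near $\mathcal S$, to obtain a smooth positive $\rho$ on $\mathbb R^n$.

Each $L_g\psi_i$ vanishes near $\mathcal S$. Therefore $h=\rho h_0$ satisfies
$$L_g^kh=\sum_i\psi_i\,L_g^k(\rho_ih_0)\quad\text{on }\mathcal S,\text{ for every }k.$$
By (a), $L_g^\gamma h=\sigma$ on $\mathcal S$. By (b),
$$(\pm1)^kL_g^kh>0\quad\text{on }K^\pm,\qquad1\le k\le\gamma. \tag{5}$$
Since $K^\pm$ are compact, the required inclusions hold for small margins. ∎

**Proof of Corollary 1:** Condition (C1) and the inclusions in (C2) are immediate. Some lines miss the obstacle, so (C2) holds exactly when $\sigma=1$ and $\gamma$ is even. When $m$ is finite, $m+\nu$ is even, because $h_0$ is positive toward an infinite end of an arc and negative just beyond a finite end. For even $\gamma$ and $\sigma=1$, condition (C3) is therefore equivalent to $m+\nu\le\gamma$. ∎

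**Proof of Theorem 3:** *Part 1.* Regularity follows from Sard's theorem applied to the constant term of $P$, and Fubini's theorem.

If (4) fails, some non-stationary orbit has $r\le n$ distinct contact points with orders at least $k_1,\dots,k_r\ge2$, where $\sum_i(k_i-1)=n$. Fix one of the finitely many such patterns. Consider the open set of $(x_1,t_2,\dots,t_r)\in\mathbb R^{n+r-1}$ for which $g(x_1)\ne0$ and the points $x_1$ and $x_i=\phi_{t_i}(x_1)$ are distinct. The pattern imposes the $n+r$ equations
$$L_g^k(h_0+P)(x_i)=0,\qquad0\le k<k_i,\quad1\le i\le r. \tag{6}$$

The left side is a surjective affine function of $P$. Indeed, choose a linear form $\ell$ with distinct values $\ell(x_i)$ and with every $\ell(g(x_i))\ne0$. It is a local coordinate on the orbit near each $x_i$. Hermite interpolation then prescribes all these derivatives using a polynomial in $\ell$ of degree at most $n+r-1\le2n-1$.

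The solutions $(x_1,t_2,\dots,t_r,P)$ of (6) thus form a manifold whose dimension is one less than that of the space of polynomials. Its projection to that space is a null set.

*Part 2.* By (C1), arcs are non-stationary and injective. An arc has at most two contacts of order one, and every other contact satisfies $m_i\le2(m_i-1)$. Hence (4) gives $m\le2n$. Choose $\gamma'\in\{2n+1,2n+2\}$ with the parity of $\gamma$, and apply Theorem 1.

*Part 3.* Let $e_1,\dots,e_{n-1}$ be the standard basis of $\mathbb R^{n-1}$. Take the centres $(0,0)$, $(0,3n)$ and $(e_i,3i)$ for $1\le i<n$, with $\eta<1/2$. Let $O_i$ be the part of the obstacle near $(e_i,3i)$, and let $\Omega_i$ be its projection to $\mathbb R^{n-1}$. Both sets are open and bounded.

Consider the cube $[-\delta,\delta]^{n-1}$ with $\delta=1/(2n)$. On the face $y_i=\delta$,
$$|y-e_i|^2\le1-2\delta+(n-1)\delta^2<1,$$
while $|y-e_i|\ge1+\delta$ on the opposite face. For small $\eta$, the signed distance to $\partial\Omega_i$ therefore has opposite signs on these faces. The Poincaré–Miranda theorem gives a common zero of these $n-1$ continuous functions, that is, a point $y\in\bigcap_i\partial\Omega_i$ in the cube.

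The vertical line through $y$ touches each $O_i$ without entering it. Since $|y|<1/2$, it enters the two end balls. The arc between them has two ends and at least $n-1$ interior contacts, so $m+\nu\ge2n+2$.

Finally, add a small generic $P$ from part 1 to the product barrier of the $n+1$ unit balls. This gives such an obstacle in general position, with a barrier of type $(2n+2,1)$. ∎

**Proof of Theorem 4:** *Part 1.* We approximate a smooth multiplier on a ball and dominate the error outside it by a high power of $r=|x|$. A related device is used for convexity in [13].

By Theorems 1 and 2 and their proof, there is a smooth $\rho_0>0$ such that $\rho_0h_0$ satisfies (5) and $\partial_s^\gamma(\rho_0h_0)=1$ on $\mathcal S$. Choose $r_0\ge1$ with $K^\pm\subseteq\{r\le r_0\}$ and
$$h_0\ge1,\qquad|\partial_s^jh_0|\le Ch_0r^{-j}\qquad(r\ge r_0,\ j\le\gamma).$$
Polynomials are dense in $C^\gamma$ on a closed ball. Hence some polynomial $\rho_1$ is positive on $\{r\le3r_0\}$, preserves (5), and has $\partial_s^\gamma(\rho_1h_0)\ge1/2$ on $\mathcal S\cap\{r\le3r_0\}$.

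For integers $M\ge2\gamma$ and $k\le\gamma$, the chain rule gives
$$\partial_s^kr^{2M}=\sum_{0\le i\le k/2}\frac{k!\,2^{k-2i}}{i!\,(k-2i)!}\,\frac{M!}{(M-k+i)!}\,s^{k-2i}r^{2(M-k+i)}.$$
The second fraction lies between $(M/2)^{k-i}$ and $M^{k-i}$. Put $\Lambda=\sqrt M+M|s|/r$. With constants independent of $M$ and $x\ne0$,
$$|\partial_s^kr^{2M}|\le C_1\Lambda^kr^{2M-k},\qquad\partial_s^\gamma r^{2M}\ge c_1\Lambda^\gamma r^{2M-\gamma}.$$
For the second inequality, note that all terms are nonnegative because $\gamma$ is even, and keep those with $i=0$ and $i=\gamma/2$.

Let $\omega=(r/(2r_0))^{2M}$. Since $\Lambda\ge\sqrt M$, the Leibniz rule gives, for large $M$ and all $r\ge r_0$,
$$\partial_s^\gamma(\omega h_0)\ge(c_1\Lambda^\gamma-C_2\Lambda^{\gamma-1})\,\omega r^{-\gamma}h_0\ge\omega r^{-\gamma}.$$
Set $\rho=\rho_1+\omega$ and let $M$ grow.

- On $r\le r_0$, $\omega\to0$ in $C^\gamma$. So (5) persists, and $\partial_s^\gamma(\rho h_0)\ge1/4$ on this part of $\mathcal S$.
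- On $r_0\le r\le3r_0$, adding $\omega$ increases both $\rho$ and $\partial_s^\gamma(\rho h_0)$.
- On $r\ge3r_0$, we eventually have $\omega>|\rho_1|$ and $\omega r^{-\gamma}\ge1+|\partial_s^\gamma(\rho_1h_0)|$ everywhere.

This proves part 1. We also take $2M>\deg\rho_1$, so that $h=\rho h_0$ has a positive definite leading form.

*Part 2.* Let $N=\deg h$, and let $d$ bound the diameters of the sets $B$. The coefficient of $s^N$ in $h$ is positive. For large $a\ge1$, on the region $s\ge a(1+|y|)$ we therefore have
$$L_gh_k\ge c's^{N-k},\qquad|\nabla h_k|\le C's^{N-k}\qquad(1\le k\le\gamma).$$
Thus $\kappa$ grows at most linearly there.

By (2), the minimum-norm input satisfies $0\le u\le\max_{B\cap\mathcal C_\gamma}\kappa$. If the true state has $s\ge a(1+|y|+2d)$, then $B$ lies in the region above, and $u\le C''(1+|x|)$.

Let $V=\max\{s,-s,a(1+|y|+2d)\}$, which is comparable to $1+|x|$. When the first term is active, the bound on $u$ applies. When the second is active, we use $u\ge0$. The derivative of the third does not involve $u$. Hence $\dot V\le C'''V$ almost everywhere, and Gronwall's inequality excludes finite escape. ∎

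**Proof of Theorem 5:** Rescale $h_0$ so that it equals one outside a ball. Below, primes and superscripts in parentheses denote derivatives in $s$.

*Part 1.* Let $\gamma=j+2$. By compactness there are $c,C>0$ with $\max_{0\le k\le j}|h_0^{(k)}|\ge c$ and $|h_0^{(j+1)}|\le C$ on $\mathcal S$. Fix $\lambda>\max\{1,C/c\}$, and set $v=e^{-\lambda s}h_0$.

If $v',\dots,v^{(j+1)}$ were all nonnegative at a point of $\mathcal S$, Lemma 3 would give $h_0^{(j+1)}\ge\lambda c>C$ there, which is impossible. The functions $e^{\lambda s}v^{(k)}$ are continuous, and constant outside a ball. Hence there are $c_1,C_1>0$ such that, on $\mathcal S$,
$$\min_{1\le k<\gamma}v^{(k)}\le-c_1e^{-\lambda s},\qquad\max_{0\le k\le\gamma}|v^{(k)}|\le C_1e^{-\lambda s}. \tag{7}$$

Put $M=1+2C_1/c_1$. Let $\theta_0$ vanish for $s\le0$ and satisfy $\theta_0^{(\gamma)}=e^{-1/s}$ for $s>0$, with all derivatives zero at $0$. By Lemma 3, $\theta=e^{Ms}\theta_0$ satisfies $\theta^{(k+1)}\ge M\theta^{(k)}\ge0$ for $k<\gamma$, and these derivatives are positive for $s>0$.

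The forward ray of each point of $K$ lies in $\operatorname{int}\mathcal S$, and the obstacle is bounded. So $K$ is covered by finitely many half-cylinders $D_i\times(s_i,\infty)$, over open discs $D_i$, whose closures lie in $\operatorname{int}\mathcal S$. Take smooth functions $\chi_i(y)\ge0$ that are positive exactly on $D_i$, and define
$$w=A\sum_i\chi_i(y)\,\theta(s-s_i),\qquad h=v+w .$$
Then $h$ is a barrier for $\mathcal S$, and $w^{(\gamma)}\ge Mw^{(k)}\ge0$ for $k<\gamma$. For large $A$, the derivatives $h',\dots,h^{(\gamma-1)}$ are positive on $K$.

Now take any margins and any point of $\mathcal C_\gamma$. There, $h^{(k)}>0$ for $1\le k<\gamma$, so (7) gives $w^{(k)}\ge c_1e^{-\lambda s}$ for one such $k$. Therefore
$$h^{(\gamma)}-h'\ \ge\ w^{(\gamma)}-w'-2C_1e^{-\lambda s}\ \ge\ w^{(\gamma)}\Big(1-\frac1M-\frac{2C_1}{Mc_1}\Big)=0 .$$
Thus $h^{(\gamma)}\ge\varepsilon_1$ on $\mathcal C_\gamma$. In general position, (4) bounds each contact order by $n$.

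*Part 2.* Take a smooth bounded obstacle that contains a ball centred on the positive $s$-axis and is described near the origin by
$$h_0=s^n+\sum_{k=1}^{n-1}y_ks^{k-1}.$$
The map $(h_0,h_0',\dots,h_0^{(n-1)})$ vanishes at the origin and has an invertible derivative there. Every $C^n$-small perturbation therefore has a nearby contact $z$ of order $n$, with positive $n$-th derivative, whose forward ray enters the ball. By Theorem 3, some such perturbation is in general position: add a small generic polynomial, cut off far from the obstacle.

For any barrier $h$ of the perturbed set, $h,h',\dots,h^{(n)}$ are all positive at $z+tb$ for small $t>0$. If $\gamma\le n+1$, this point lies in $\mathcal C_\gamma$ for small margins. It does not lie in $\mathcal R^+$, so by Lemma 1 the recursion does not close at depth $\gamma$.

*Part 3.* Construct $w$ as in part 1 with $\gamma=2$ and $M=1$, and put $h=h_0+w$. Let $C$ bound $|h_0'|$ and $|h_0''|$, and set $\varepsilon_1=2C+1$. For large $A$ we have $K\subseteq\mathcal C_2$. On $\mathcal C_2$ we have $w''\ge w'\ge C+1$, and hence $h''\ge1$. ∎
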